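# Short proofs of the relations between semidefinite programming relaxations for the graph partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sotirov [INFORMS J. Comput., 26(1):16–30, 2014] introduced a matrix lifting relaxation for the graph partition problem, showed that it is equivalent to the Frieze-Jerrum relaxation with a size constraint, and compared it with the vector lifting relaxations. We give a short, self-contained proof of all her equivalence and dominance theorems by working with Gram vectors.

The Frieze-Jerrum equivalence is a change of variables, which we retain. The simplification concerns the comparisons with vector lifting. One identity shows that the matrix lifting relaxation is valid and is dominated by the improved Wolkowicz-Zhao relaxation. One splitting step shows that the latter is equivalent to the quadratic assignment relaxation, for any number of subsets of any positive sizes and without symmetry reduction. For two subsets we also prove Sotirov's conjecture that her relaxation is equivalent to the original Wolkowicz-Zhao relaxation.

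**Keywords:** graph partition, matrix lifting, vector lifting, Gram vectors, semidefinite programming

## 1 Introduction

An instance of the graph partition problem (GPP) consists of a graph on $V=\{1,\dots,n\}$ with real symmetric weight matrix $A$, and a vector $m=(m_1,\dots,m_k)^{\mathrm T}$ of $k\ge2$ positive integers with sum $n$. One has to divide $V$ into subsets of sizes $m_1,\dots,m_k$ so that the edges between different subsets have least total weight. The case of equal sizes is the *graph equipartition problem* (GEP), and the case $k=2$ is the *graph bisection problem* (GBP). With $u_n$ the all-ones vector and $L=\operatorname{Diag}(Au_n)-A$ the Laplacian, the problem reads

$$
(\mathrm{GPP})\qquad \min\left\{\tfrac12\operatorname{tr}(X^{\mathrm T}LX):\ X\in\{0,1\}^{n\times k},\ Xu_k=u_n,\ X^{\mathrm T}u_n=m\right\}.
$$

The GPP is NP-hard [6], and several semidefinite programming (SDP) bounds are in use. Wolkowicz and Zhao [17] obtained a relaxation $\mathrm{GPP_{ZW}}$ by vector lifting. Adding nonnegativity constraints gives the improved Wolkowicz-Zhao relaxation $\mathrm{GPP_{ZWN}}$. The relaxation of the quadratic assignment problem (QAP) by Zhao, Karisch, Rendl, and Wolkowicz [18] gives a program $\mathrm{GPP_{QAP}}$ of order $n^2$. Relaxations of order $n$ are due to Frieze and Jerrum [4] for max-$k$-cut, to Karisch and Rendl [9] for the GEP, and to Karisch, Rendl, and Clausen [10] for the GBP. Sotirov [15] found a relaxation $\mathrm{GPP_{RS}}$ of order $n$ for the general problem and compared it with the others.

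The most involved comparison in [15] is the equivalence of $\mathrm{GPP_{ZWN}}$ and $\mathrm{GPP_{QAP}}$ for $k=2$. Its proof uses the symmetry reduction of De Klerk, De Oliveira Filho, and Pasechnik [3], a criterion of Gijswijt [7] for bordered matrices, valid equalities from [18], and a description of the feasible set that builds on [17]. The same equivalence is known for the GEP [14] and for the minimum cut problem with three subsets [1]. More recently, Hou, Nguyen, and Toh [8, Proposition 4.8] used a symmetry-adapted basis to block-diagonalize the QAP relaxation for arbitrary classes of interchangeable facilities, and they keep the semidefinite constraint only on the aggregated block. In view of their result, our contribution for general $k$ is the proof rather than the statement.

### Main results and outline

We prove the following statements for every real symmetric $A$ and every $m$ as above. Theorem numbers in [15] refer to its version of August 28, 2012.

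| Statement | Assumption | Here | In [15] |
|---|---|---|---|
| $\mathrm{GPP_{ZWN}}$ and $\mathrm{GPP_{QAP}}$ are equivalent | none | Theorem 5 | Theorem 10, for $k=2$ |
| $\mathrm{GPP_{RS}}$ is a relaxation, dominated by $\mathrm{GPP_{ZWN}}$ | none | Theorem 6 | Proposition 6, Theorem 7 |
| $\mathrm{GPP_{RS}}$ is equivalent to the Frieze-Jerrum relaxation with a size constraint | none | Theorem 7 | Theorem 8 |
| All of these and the relaxation of [9] are equivalent | equal sizes | Theorem 8 | Theorem 9, with [14] |
| $\mathrm{GPP_{RS}}$ is equivalent to the relaxation of [10] | $k=2$ | Theorem 9 | Theorem 12 |
| $\mathrm{GPP_{RS}}$ is equivalent to $\mathrm{GPP_{ZW}}$ | $k=2$ | Theorem 9 | conjectured |

The proofs use only elementary linear algebra. No cited result is needed in them.

In Section 2 we write feasible points as arrays of vectors, with a row for each vertex and a column for each subset. In this form, $\mathrm{GPP_{QAP}}$ has the constraints of $\mathrm{GPP_{ZWN}}$ for $n$ subsets of size one. The new step is Lemma 4, which splits a column of size $s$ into columns of sizes $1$ and $s-1$. It takes three inner products to check, and it replaces the symmetry reduction. In Section 3 a centering identity leads from the arrays to $\mathrm{GPP_{RS}}$ and to the Frieze-Jerrum relaxation. Sections 4 and 5 treat the GEP and the GBP.

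The Frieze-Jerrum equivalence, which is the result announced in the abstract of [15], is already proved there by a substitution. We carry out the same substitution in one pass and claim no essential simplification of that step by itself. The same applies to the identification of $\mathrm{GPP_{RS}}$ with the relaxations of [9] and [10].

Two other ingredients are borrowed. Orthogonal vectors with a common sum are the standard way to relax a choice among $k$ labels, see [13] and, for the link with the Frieze-Jerrum relaxation, [5]. The observation that a diagonal block of a feasible matrix gives rise to a Laplacian occurs in the proof of [15, Theorem 10], and it underlies Lemma 4.

### Notation

The letters $a,b$ denote vertices and $i,j$ denote subsets. We write $I$ for the identity matrix, $J$ for the all-ones matrix, $E_{ll}$ for the diagonal matrix units, and $\delta_{ab}$ for the Kronecker delta. The relation $\ge$ is entrywise, and $\succeq0$ means symmetric positive semidefinite. Recall that the positive semidefinite matrices are exactly the Gram matrices.

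Matrices of order $kn$ are indexed by pairs $(a,i)$, where $i$ is the block index. If $W$ is the Gram matrix of vectors $v_{ai}$ and $C,D$ are symmetric, then

$$
\operatorname{tr}\big((C\otimes D)W\big)=\sum_{i,j}\sum_{a,b}C_{ij}D_{ab}\langle v_{ai},v_{bj}\rangle. \tag{1}
$$

A program *dominates* another if each of its feasible points yields a feasible point of the other with the same objective value. Two programs are *equivalent* if each dominates the other. Our results therefore apply to maximization as well.

## 2 Vector lifting SDP relaxations of the GPP

All relaxations in this section are described by one object.

**Definition 1.** A *vector partition of type $m$* consists of a unit vector $v_0$ and an $n\times k$ array $v=(v_{ai})$ of vectors in a Euclidean space, such that

$$
\sum_{i}v_{ai}=v_0,\qquad \sum_a v_{ai}=m_iv_0,\qquad \langle v_{ai},v_{aj}\rangle=0\quad(i\ne j). \tag{2}
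$$

We call $m_i$ the *size* of column $i$. The vector partition is *nonnegative* if $\langle v_{ai},v_{bj}\rangle\ge0$ for all indices. Its *cost* is

$$
c(v):=\tfrac12\sum_{a,b}A_{ab}\sum_{i\ne j}\langle v_{ai},v_{bj}\rangle .
$$

A feasible matrix $X$ of the GPP is a nonnegative vector partition in $\mathbb R^1$ with $v_0=1$, and its cost is the weight of the cut.

Taking the inner product of $v_{ai}$ with the two sums in (2) gives

$$
\langle v_{ai},v_0\rangle=\|v_{ai}\|^2,\qquad \sum_{b\ne a}\langle v_{ai},v_{bi}\rangle=(m_i-1)\|v_{ai}\|^2. \tag{3}
$$

Define the matrix $Y=Y(v)$ by $Y_{ab}:=\sum_i\langle v_{ai},v_{bi}\rangle$. The row sums in (2) give $\sum_{i\neq j}\langle v_{ai},v_{bj}\rangle=1-Y_{ab}$. Together with the other two conditions in (2), this yields

$$
\operatorname{diag}(Y)=u_n,\qquad \operatorname{tr}(JY)=\sum_i m_i^2,\qquad c(v)=\tfrac12\operatorname{tr}\big(A(J-Y)\big)=\tfrac12\operatorname{tr}(LY). \tag{4}
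$$

### 2.1 The Wolkowicz-Zhao relaxations

Put

$$
V_p:=\begin{pmatrix}I_{p-1}\\-u_{p-1}^{\mathrm T}\end{pmatrix},\qquad 
\hat V:=\begin{pmatrix}1&0\\ \frac1n m\otimes u_n&V_k\otimes V_n\end{pmatrix},\qquad 
\hat W:=\begin{pmatrix}1&y^{\mathrm T}\\ y&W\end{pmatrix},
$$

where $W$ has order $kn$. The relaxation from [17] is

$$
(\mathrm{GPP_{ZW}})\qquad
\begin{array}{ll}
\min&\frac12\operatorname{tr}\big((I_k\otimes L)W\big)\\
\text{s.t.}&W_{(a,i),(a,j)}=0,\quad a\in V,\ i\ne j\\
&\hat W=\hat VZ\hat V^{\mathrm T},\quad Z\succeq0 .
\end{array}
$$

The program $\mathrm{GPP_{ZWN}}$ has the further constraint $\hat W\ge0$. In [15] it also appears in a second form, with the same objective and the constraints

$$
\begin{gathered}
\hat W\succeq0,\qquad W\ge0,\qquad \operatorname{tr}\big(((J_k-I_k)\otimes I_n)W\big)=0,\\
\operatorname{tr}\big((I_k\otimes J_n)W\big)+\operatorname{tr}W-2y^{\mathrm T}\big((m+u_k)\otimes u_n\big)+\sum_i m_i^2+n=0 .
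\end{gathered} \tag{5}
$$

The next lemma translates the descriptions in [15, 17] into vectors.

**Lemma 2.** *The feasible matrices $\hat W$ of $\mathrm{GPP_{ZW}}$ are the Gram matrices of the vector partitions $(v_0,v)$ of type $m$. Those of $\mathrm{GPP_{ZWN}}$, in either form, are the Gram matrices of the nonnegative ones. The objective value is $c(v)$.*

*Proof.* The range of $\hat V$ is

$$
\mathcal N=\{(\tau,\operatorname{vec}X):\ Xu_k=\tau u_n,\ X^{\mathrm T}u_n=\tau m\},
$$

where vec stacks columns. Indeed, the first column of $\hat V$ is an element of $\mathcal N$ with $\tau=1$. The other columns span the elements with $\tau=0$, because $V_nRV_k^{\mathrm T}$ is the unique extension of an $(n-1)\times(k-1)$ matrix $R$ by a last row and column that make all row and column sums zero.

For $Z=HH^{\mathrm T}$, the matrix $\hat VZ\hat V^{\mathrm T}$ is the Gram matrix of the rows of $\hat VH$. A matrix has the form $\hat VH$ exactly when its columns lie in $\mathcal N$, that is, when its rows $v_0,v_{ai}$ satisfy the two linear relations in (2). The remaining constraints say that $\|v_0\|=1$ and $v_{ai}\perp v_{aj}$ for $i\ne j$. By (3) we have $y\ge0$, so $\hat W\ge0$ means that $v$ is nonnegative.

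For the second form, the first line of (5) says that $\hat W$ is the Gram matrix of a unit vector $v_0$ and an array with nonnegative inner products and $v_{ai}\perp v_{aj}$ for $i\neq j$. The second line then reads

$$
\sum_a\Big\|\sum_i v_{ai}-v_0\Big\|^2+\sum_i\Big\|\sum_a v_{ai}-m_iv_0\Big\|^2=0,
$$

which is equivalent to the linear relations in (2). The objective value follows from (1) and (4). □

### 2.2 The quadratic assignment relaxation

Divide $\{1,\dots,n\}$ into consecutive intervals $P_1,\dots,P_k$ of sizes $m_1,\dots,m_k$. Let $B_{pq}=1$ if $p$ and $q$ lie in different intervals, and $B_{pq}=0$ otherwise. The relaxation from [18, 12] is

$$
(\mathrm{GPP_{QAP}})\qquad
\begin{array}{ll}
\min&\frac12\operatorname{tr}\big((B\otimes A)Q\big)\\
\text{s.t.}&\operatorname{tr}\big((I_n\otimes E_{ll})Q\big)=\operatorname{tr}\big((E_{ll}\otimes I_n)Q\big)=1,\quad l=1,\dots,n\\
&\operatorname{tr}\big((I_n\otimes(J_n-I_n)+(J_n-I_n)\otimes I_n)Q\big)=0\\
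&\operatorname{tr}(JQ)=n^2,\quad Q\ge0,\quad Q\succeq0 .
\end{array}
$$

A matrix version of the following lemma is due to Povh and Rendl [12].

**Lemma 3.** *The feasible matrices of $\mathrm{GPP_{QAP}}$ are the Gram matrices of the arrays $(w_{ap})$ of nonnegative vector partitions of type $u_n$.*

*Proof.* Let $Q\ge0$ be the Gram matrix of an $n\times n$ array $(w_{ap})$. By (1), the equality constraints say that each row and each column consists of mutually orthogonal vectors whose sum is a unit vector, and that $w_0:=\frac1n\sum_{a,p}w_{ap}$ is a unit vector. Now $w_0$ is the mean of the row sums and also of the column sums. A mean of unit vectors has length one only if they all coincide. Hence every row and every column sums to $w_0$.

Conversely, a nonnegative vector partition of type $u_n$ has all these properties. Only orthogonality within columns needs a reason, and it follows from (3) with $m_i=1$ and nonnegativity. □

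### 2.3 Merging and splitting columns

If several columns of a nonnegative vector partition are replaced by their sum, the result is clearly a nonnegative vector partition in which their sizes are added. The next lemma reverses this operation.

**Lemma 4.** *Let $(x_a)_{a\in V}$ be a column of size $s\ge2$ in a nonnegative vector partition. In a larger Euclidean space one can write $x_a=x_a'+x_a''$ so that replacing $(x_a)$ by the two columns $(x'_a)$ and $(x''_a)$ gives a nonnegative vector partition, in which they have sizes $1$ and $s-1$.*

*Proof.* Let $g_{ab}:=\langle x_a,x_b\rangle\ge0$. Take orthonormal vectors $e_{ab}$, $a<b$, orthogonal to the given space, and put $e_{ba}:=-e_{ab}$. Define

$$
t_a:=\sum_{b\ne a}\sqrt{g_{ab}}\;e_{ab},\qquad x_a':=\frac{x_a+t_a}{s},\qquad x_a'':=\frac{(s-1)x_a-t_a}{s}.
$$

Then $x_a'+x_a''=x_a$. Since $\sum_at_a=0$, the new columns sum to $v_0$ and $(s-1)v_0$.

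We have $\langle t_a,t_b\rangle=(s\delta_{ab}-1)g_{ab}$. This holds by construction for $a\ne b$, and by (3) for $a=b$. Therefore

$$
\langle x_a',x_b'\rangle=\frac{\delta_{ab}}{s}\,g_{ab},\qquad
\langle x_a',x_b''\rangle=\frac{1-\delta_{ab}}{s}\,g_{ab},\qquad
\langle x_a'',x_b''\rangle=\frac{s-2+\delta_{ab}}{s}\,g_{ab}.
$$

These numbers are nonnegative, and $x_a'\perp x_a''$. Finally, if $z$ is an entry of another column, then $\langle x_a',z\rangle$ and $\langle x_a'',z\rangle$ are positive multiples of $\langle x_a,z\rangle$. So the remaining sign and orthogonality conditions are inherited. □

The three coefficients have a simple meaning. Move one uniformly random element of an $s$-set containing $a$ and $b$ into a set of its own. The coefficients are the probabilities that both $a$ and $b$ move, that $a$ moves and $b$ stays, and that both stay.

**Theorem 5.** *For every $k\geq2$ and all positive sizes $m_1,\dots,m_k$, the relaxations $\mathrm{GPP_{ZWN}}$ and $\mathrm{GPP_{QAP}}$ are equivalent.*

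*Proof.* If $w$ is a nonnegative vector partition of type $u_n$, then $v_{ai}:=\sum_{p\in P_i}w_{ap}$ defines one of type $m$. Every nonnegative vector partition of type $m$ arises in this way, by $n-k$ applications of Lemma 4. If $Q$ is the Gram matrix of $w$, then (1) gives $\frac12\operatorname{tr}((B\otimes A)Q)=c(v)$. Now apply Lemmas 2 and 3. □

## 3 Matrix lifting SDP relaxations of the GPP

We now pass from a vector partition $v$ to the matrix $Y(v)$ of order $n$.

### 3.1 Sotirov's relaxation

The relaxation introduced in [15] is

$$
(\mathrm{GPP_{RS}})\qquad
\begin{array}{ll}
\min&\frac12\operatorname{tr}(LY)\\
\text{s.t.}&\operatorname{diag}(Y)=u_n,\quad \operatorname{tr}(JY)=\sum_i m_i^2\\
&Y\ge0,\quad kY-J\succeq0 .
\end{array}
$$

**Theorem 6.** *The program $\mathrm{GPP_{RS}}$ is a relaxation of the GPP, and it is dominated by $\mathrm{GPP_{ZWN}}$.*

*Proof.* Feasible points of the GPP and of $\mathrm{GPP_{ZWN}}$ are both given by nonnegative vector partitions $v$. The matrix $Y=Y(v)$ is nonnegative, and by (4) it satisfies the equality constraints and has objective value $c(v)$. Since each row of $v$ sums to the unit vector $v_0$,

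$$
Y_{ab}-\frac1k=\sum_i\Big\langle v_{ai}-\frac{v_0}{k},\ v_{bi}-\frac{v_0}{k}\Big\rangle . \tag{6}
$$

Thus $Y-\frac1kJ$ is a sum of Gram matrices. □

### 3.2 The Frieze-Jerrum relaxation

With the size constraint from [15], the relaxation of Frieze and Jerrum [4] becomes

$$
(\mathrm{GPP_{FJ}})\qquad
\begin{array}{ll}
\min&\frac{k-1}{2k}\operatorname{tr}(LF)\\
\text{s.t.}&\operatorname{diag}(F)=u_n,\quad \operatorname{tr}(JF)=\frac1{k-1}\big(k\sum_i m_i^2-n^2\big)\\
&F_{ab}\ge-\frac1{k-1}\ \ (a\ne b),\quad F\succeq0 .
\end{array}
$$

Its variable is the centered matrix in (6), scaled to have unit diagonal.

**Theorem 7.** *The relaxations $\mathrm{GPP_{RS}}$ and $\mathrm{GPP_{FJ}}$ are equivalent. The relation $Y-\frac1kJ=\frac{k-1}{k}F$ is a bijection between their feasible sets that preserves the objective value.*

*Proof.* Write $M$ for the two sides of this relation. Since $LJ=0$, both programs, expressed in $M$, read

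$$
\min\Big\{\tfrac12\operatorname{tr}(LM):\ \operatorname{diag}(M)=\tfrac{k-1}{k}u_n,\ \ \operatorname{tr}(JM)=\sum_i m_i^2-\tfrac{n^2}{k},\ \ M\ge-\tfrac1kJ,\ \ M\succeq0\Big\}.\qquad\square
$$

## 4 The graph equipartition problem

For equal sizes, Karisch and Rendl [9] use the relaxation

$$
(k\text{–}\mathrm{GEP_{KR}})\qquad \min\Big\{\tfrac12\operatorname{tr}(LY):\ \operatorname{diag}(Y)=u_n,\ Yu_n=\tfrac nk u_n,\ Y\ge0,\ Y\succeq0\Big\}.
$$

The next theorem combines [15, Theorem 9] with the equivalences from [14]. The first half of the proof is essentially the argument in [15]. The second half is the usual symmetric lift, see [14, 11, 5].

**Theorem 8.** *If $m_1=\dots=m_k$, then $k\text{–}\mathrm{GEP_{KR}}$, $\mathrm{GPP_{RS}}$, $\mathrm{GPP_{FJ}}$, $\mathrm{GPP_{ZWN}}$, and $\mathrm{GPP_{QAP}}$ are equivalent.*

*Proof.* Put $M:=Y-\frac1kJ$. If $Y$ is feasible for $\mathrm{GPP_{RS}}$, then $M\succeq0$ and $u_n^{\mathrm T}Mu_n=0$. Hence $Mu_n=0$ and $Y\succeq0$, so $Y$ is feasible for $k\text{–}\mathrm{GEP_{KR}}$. Conversely, if $Y$ is feasible for $k\text{–}\mathrm{GEP_{KR}}$, then $\operatorname{tr}(JY)=n^2/k$ and $M=(I-\frac1nJ)Y(I-\frac1nJ)\succeq0$. The two feasible sets therefore coincide.

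By Theorems 5–7 and Lemma 2, it remains to write each such $Y$ as $Y(v)$ for a nonnegative vector partition $v$ of type $m$. Let $M$ be the Gram matrix of vectors $f_a$, so that $\sum_af_a=0$. Let $d_1,\dots,d_k$ be the unit vectors of a regular simplex, so that $\sum_id_i=0$ and $\langle d_i,d_j\rangle=-\frac1{k-1}$ for $i\ne j$. Take a unit vector $v_0$ orthogonal to all $f_a\otimes d_i$, and put

$$
v_{ai}:=\frac{v_0}{k}+\frac{f_a\otimes d_i}{\sqrt k}.
$$

The rows sum to $v_0$, the columns sum to $\frac nkv_0$, and

$$
\langle v_{ai},v_{bi}\rangle=\frac{Y_{ab}}{k},\qquad \langle v_{ai},v_{bj}\rangle=\frac{1-Y_{ab}}{k(k-1)}\quad(i\ne j).
$$

As $Y$ is nonnegative and positive semidefinite with unit diagonal, $0\le Y_{ab}\le1$. So these inner products are nonnegative, the second vanishes for $a=b$, and $Y(v)=Y$. □

## 5 The graph bisection problem

For $k=2$, the relaxation of Karisch, Rendl, and Clausen [10] is

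$$
(\mathrm{GBP_{KRC}})\qquad \min\Big\{\tfrac14\operatorname{tr}\big(A(J-F)\big):\ \operatorname{diag}(F)=u_n,\ \operatorname{tr}(JF)=(m_1-m_2)^2,\ F\succeq0\Big\}.
$$

On numerical evidence, it is conjectured in [15, Sections 5 and 6.2.1] that $\mathrm{GPP_{ZW}}$ and $\mathrm{GPP_{RS}}$ are equivalent for the GBP. The closest result known to us is [16, Corollary 4], which reduces the vector lifting relaxation to order $n$ by eliminating one of the two subsets. We use the difference of the two columns instead.

**Theorem 9.** *Let $k=2$. Then $\mathrm{GPP_{RS}}$, $\mathrm{GPP_{FJ}}$, $\mathrm{GBP_{KRC}}$, and $\mathrm{GPP_{ZW}}$ are equivalent. They are dominated by the equivalent relaxations $\mathrm{GPP_{ZWN}}$ and $\mathrm{GPP_{QAP}}$.*

*Proof.* If $F\succeq0$ has unit diagonal, then $F_{ab}\ge-1$ (as also noted in [2, Lemma 1]) and $\operatorname{tr}(LF)=\operatorname{tr}(A(J-F))$. Moreover, $2(m_1^2+m_2^2)-n^2=(m_1-m_2)^2$. Hence $\mathrm{GPP_{FJ}}$ and $\mathrm{GBP_{KRC}}$ are the same program, and Theorem 7 shows that it is equivalent to $\mathrm{GPP_{RS}}$.

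An $n\times2$ array whose rows sum to a unit vector $v_0$ has the form

$$
v_{a1}=\tfrac12(v_0+f_a),\qquad v_{a2}=\tfrac12(v_0-f_a).
$$

It is a vector partition of type $m$ exactly when all $f_a$ are unit vectors and $\sum_af_a=(m_1-m_2)v_0$. For given unit vectors $f_a$, such a unit vector $v_0$ exists exactly when $\|\sum_af_a\|=|m_1-m_2|$, that is, when their Gram matrix $F$ is feasible for $\mathrm{GBP_{KRC}}$. Since $Y(v)=\frac12(J+F)$, the cost is $\frac14\operatorname{tr}(A(J-F))$. By Lemma 2, $\mathrm{GPP_{ZW}}$ and $\mathrm{GBP_{KRC}}$ are equivalent.

The last assertion, which contains [15, Corollary 11], follows from Theorems 5 and 6. □

## 6 Conclusion

The comparisons in [15] come from elementary operations on an array of vectors. Centering its rows gives Sotirov's relaxation and the Frieze-Jerrum relaxation. Merging and splitting its columns passes between the improved Wolkowicz-Zhao relaxation and the QAP relaxation. Because the splitting step involves only one column, the same argument serves for any number of subsets and any positive sizes.
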